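# Centroidal Voronoi Tessellation of Convex Bodies in 3D — Long Valleys and Slow Local Descent

Claude

*Autonomous unpublished manuscript*

The energy of a centroidal Voronoi tessellation (CVT) is $C^2$ on a convex domain with smooth density, and Liu et al. used this fact to justify Newton-like methods for CVT computation. We show that local descent can need exponentially many iterations even when the domain is convex and the density is constant. For every large $n\equiv1\pmod 4$ we construct a convex body in $\mathbb R^3$, close to a cylinder of radius 1 and length about $n$, and a ball of radius $n^{-11}$ of initial positions for $n$ seeds. From this ball Lloyd's method converges to a nondegenerate stable CVT whose energy is lower by about $n^{-20}$. Closing half of this gap takes $\Omega(2^{n/4})$ iterations. The same bound holds for every energy-decreasing method in which each step moves the seeds by at most a small absolute constant, or is at most $n^9$ times as long as the gradient, or follows a segment on which the energy does not exceed its initial value. The search directions are arbitrary, so Newton and quasi-Newton methods with any of these safeguards are covered.

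Key Words: centroidal Voronoi tessellation, stable CVT, Lloyd's method, quasi-Newton methods, lower bounds, convex bodies

## 1. INTRODUCTION

In a *centroidal Voronoi tessellation (CVT)* of a domain, every seed is the center of mass of its own Voronoi cell. CVTs are used in quantization, clustering and mesh generation [Du et al. 1999]. They are the critical points of an energy function, and they are usually computed by decreasing that energy from an initial guess.

Liu et al. [2009] showed that the energy is $C^2$ on convex domains in 2D and 3D with smooth density. On this basis they replaced Lloyd's method [Lloyd 1982] by the quasi-Newton methods L-BFGS and P-L-BFGS, with large speedups in experiments. Smoothness explains the behavior of such methods close to a nondegenerate minimizer. It leaves open how long they take to get there.

We ask whether fast convergence can be guaranteed globally in the simplest setting of that paper, a convex domain with constant density. This setting offers little room for a hard instance. There are no data points or weights to choose, and the domain has no necks or holes. We show that in 3D a slight deformation of the boundary of a long cylinder is enough to produce one.

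Our contributions are the following:

—we show that a circular cylinder of suitable length has a $k$-parameter family of stable CVTs with $n=4k+1$ seeds, in which $k$ pairs of seeds rotate independently at constant energy;

—we couple these rotations through a convex deformation of the cylinder, and obtain for large $k$ an energy valley of exponential length that contains exactly one CVT;

—we deduce that Lloyd's method, and every method whose steps are local in the sense of Definition 2, needs $\Omega(2^{n/4})$ iterations from a ball of initial configurations of inverse polynomial radius.

Section 2 fixes notation and reviews earlier work. Section 3 describes the CVTs of the cylinder, and Section 4 states the lower bound. Section 5 applies it to specific methods, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

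Let $\Omega\subset\mathbb R^3$ be a convex body with density 1. For a configuration of seeds $\mathbf X=(\mathbf x_i)_{i=1}^n$, the CVT energy is

$$F(\mathbf X)=\int_\Omega\min_i|\mathbf x-\mathbf x_i|^2\,d\mathbf x .$$

We write $|\cdot|$ for the Euclidean norm and put $\|\mathbf X\|_\infty=\max_i|\mathbf x_i|$. Let $\Omega_i$ be the Voronoi cell of $\mathbf x_i$, with volume $m_i$ and centroid $\mathbf c_i$.

At configurations of distinct seeds in the interior of $\Omega$, the function $F$ is $C^2$ [Liu et al. 2009; see also de Gournay et al. 2019]. Its gradient is $\nabla_iF=2m_i(\mathbf x_i-\mathbf c_i)$. The Hessian formulae of Iri et al. [1984] and Asami [1991] can be written as

$$\tfrac12D^2F[\mathbf v,\mathbf v]=\sum_im_i|\mathbf v_i|^2-\sum_{i<j}\int_{\Omega_i\cap\Omega_j}\frac{\big((\mathbf x-\mathbf x_i)\cdot\mathbf v_i-(\mathbf x-\mathbf x_j)\cdot\mathbf v_j\big)^2}{|\mathbf x_i-\mathbf x_j|}\,d\sigma. \tag{1}$$

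Moving the seeds while keeping the old cells gives the upper bound

$$F(\mathbf X+\mathbf v)\le F(\mathbf X)+\nabla F(\mathbf X)\cdot\mathbf v+\sum_im_i|\mathbf v_i|^2. \tag{2}$$

DEFINITION 1. *A* CVT *is a critical point of $F$. Following Liu et al. [2009], we call it* stable *if it is a local minimizer.*

Lloyd's method replaces every $\mathbf x_i$ by $\mathbf c_i$ and repeats.

### 2.2 Convergence results and lower bounds

The convergence of Lloyd's method was studied by Du et al. [2006] and Emelianenko et al. [2008]. Portales et al. [2024] proved convergence of the whole sequence of iterates for globally subanalytic densities with compact convex support. Yang et al. [2017] combined Lloyd's method with L-BFGS. These works do not give a polynomial iteration bound for general convex bodies.

Superpolynomial lower bounds are known for the discrete analogue, the $k$-means method. Arthur and Vassilvitskii [2006] gave the first, and Vattani [2011] obtained an exponential one in the plane. In his chain of gadgets, each gadget restarts the next one twice. These bounds concern one algorithm on a specially placed finite data set, and the expected running time becomes polynomial when the data are randomly perturbed [Arthur et al. 2011].

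In smooth optimization, the model of a long valley is Nesterov's Chebyshev–Rosenbrock function

$$\tfrac14(x_1-1)^2+\sum_j(x_{j+1}-2x_j^2+1)^2,$$

described by Gürbüzbalaban and Overton [2012]. Jarre [2011] proved an exponential lower bound on the number of segments in descent paths for a function of this form. We borrow from Nesterov the idea of making each coordinate oscillate twice as often as the previous one.

Our task is to create such a valley, free of other critical points, inside a CVT energy whose only free datum is the boundary of a convex body. We know of no earlier exponential lower bound of this kind for constant density on a convex domain.

## 3. FLEXIBLE CVTS OF A CYLINDER

Write points as $\mathbf x=(y,z)\in\mathbb R^2\times\mathbb R$, and let $e(\theta)=(\cos\theta,\sin\theta)$. Let $\langle\cdot\rangle$ denote the average over the unit disk $|y|\le1$. For $U=|y\cdot e(\theta)|$ we have $\langle U\rangle=\mu:=4/(3\pi)$ and $\langle U^2\rangle=1/4$. Define

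$$u=0.457,\qquad a=\Big(\frac{u^3-3\mu u^2+u/2}{u-\mu}\Big)^{1/2},\qquad b=\frac{a^2-u^2}{2a},$$

$$Z=b+\frac uaU,\qquad s=2\big\langle(a-Z)^2\big\rangle^{1/2}.$$

Numerically, $a\approx1.33445$, $b\approx0.58897$ and $s\approx1.21384$.

For $k\ge1$, consider the cylinder $\{|y|\le1\}\times[0,L]$ with $L=s+k(s+2a)$. Define heights

$$\bar t_0=s/2,\qquad \bar p_j=\bar t_{j-1}+s,\qquad \bar q_j=\bar p_j+a,\qquad \bar t_j=\bar q_j+a\qquad(1\le j\le k).$$

For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$, the configuration $\bar{\mathbf X}(\boldsymbol\theta)$ consists of the *axial seeds* $(0,\bar t_j)$ and $(0,\bar p_j)$, together with the $k$ *pairs* $(\pm u\,e(\theta_j),\bar q_j)$. It has $4k+1$ seeds.

THEOREM 1. *For every $\boldsymbol\theta\in\mathbb R^k$, the configuration $\bar{\mathbf X}(\boldsymbol\theta)$ is a stable CVT of this cylinder. Its energy does not depend on $\boldsymbol\theta$, and its Hessian has a kernel of dimension exactly $k$.*

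Appendix A contains the proof.

EXAMPLE 1. *For $k=2$ the cylinder has length about $8.979$. The axial seeds are at heights about $0.607$, $1.821$, $4.490$, $5.704$ and $8.372$, and the pairs are at $3.155$ and $7.038$. Either pair can be turned while the other seven seeds stay fixed, and the tessellation remains a stable CVT.*

## 4. AN EXPONENTIAL LOWER BOUND

An unrestricted method could jump to a minimizer in one step, so a lower bound needs some notion of locality. Ours allows three kinds of steps and tolerates a limited rise in energy.

DEFINITION 2. *Let $\ell,\gamma>0$. A sequence $\mathbf X_0,\mathbf X_1,\dots$ is an* $(\ell,\gamma)$-local descent sequence *if $F(\mathbf X_m)\le F(\mathbf X_0)+\gamma/2$ for all $m$, and each step satisfies at least one of the following conditions:*

(a) *$\|\mathbf X_{m+1}-\mathbf X_m\|_\infty\le\ell$;*

(b) *$F\le F(\mathbf X_0)+\gamma/2$ on the whole segment from $\mathbf X_m$ to $\mathbf X_{m+1}$;*

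(c) *$\|\mathbf X_{m+1}-\mathbf X_m\|_\infty\le\ell\gamma^{-1/2}|\nabla F(\mathbf X_m)|$.*

THEOREM 2. *There are absolute constants $\ell,c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $n=4k+1$ and $0<\gamma\le n^{-20}$. Then there exist a convex body $\Omega\subset\mathbb R^3$ within Hausdorff distance $O(n^{-3})$ of the cylinder of Section 3, a stable CVT $\mathbf X_*$ of $\Omega$ with $n$ seeds and positive definite Hessian, and a configuration $\hat{\mathbf X}$, such that whenever $\|\mathbf X_0-\hat{\mathbf X}\|_\infty\le\sqrt\gamma/n$:*

(i) *$0.9\gamma\le F(\mathbf X_0)-F(\mathbf X_*)\le1.1\gamma$, and Lloyd's method started at $\mathbf X_0$ converges to $\mathbf X_*$;*

(ii) *$\mathbf X_*$ is the only CVT that an $(\ell,\gamma)$-local descent sequence starting at $\mathbf X_0$ can visit or accumulate at;*

(iii) *every such sequence satisfies, for all $m\le c\,2^{n/4}$,*

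$$F(\mathbf X_m)-F(\mathbf X_*)>\tfrac12\big(F(\mathbf X_0)-F(\mathbf X_*)\big)\qquad\text{and}\qquad\|\mathbf X_m-\mathbf X_*\|_\infty>\tfrac1{10}.$$

Appendix B contains the proof. The choice $\gamma=n^{-20}$ gives the statement in the abstract.

The wall of $\Omega$ is shaped so that turning pair $j$ pushes the axial seed above it, and this push turns pair $j+1$. In the variables $\xi_j=30\theta_j$, low energy forces

$$\xi_{j+1}\approx2\cos(\pi\xi_j).$$

Along the floor of the resulting valley, the energy depends only on $\xi_1$. To release half of the excess energy, the first pair has to turn through a fixed angle. Meanwhile the last pair has to swing at least $2^{k-1}$ times.

REMARK 1. *For fixed $k$ and $\gamma$, conclusions (i)–(iii) hold for all convex bodies sufficiently close to $\Omega$, with $\mathbf X_*$ slightly displaced. Hence $\Omega$ may be taken to be a polytope, or smooth and strictly convex. We give no bound on the number of facets.*

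REMARK 2. *For steps of type (a), the exponent has the best possible order up to a factor $\log n$. Suppose two configurations in $\Omega^n$ can be joined by such steps below a given energy. In a shortest joining sequence, the terms of even index are more than $\ell$ apart. A packing argument bounds their number by $(1+2\operatorname{diam}\Omega/\ell)^{3n}$, which is $2^{O(n\log n)}$ when the diameter is polynomial in $n$.*

## 5. CONSEQUENCES FOR NUMERICAL OPTIMIZATION

### 5.1 Lloyd's method

Put $\mathbf v_i=\tau(\mathbf c_i-\mathbf x_i)$ in (2). This gives

$$F(\mathbf X+\mathbf v)\le F(\mathbf X)-(2\tau-\tau^2)\sum_i\frac{|\nabla_iF(\mathbf X)|^2}{4m_i}. \tag{3}$$

Thus Lloyd steps, which have $\tau=1$, are of type (b). So are relaxed Lloyd steps with $0<\tau\le2$.

### 5.2 Newton and quasi-Newton methods

Definition 2 does not restrict how a direction is found. Theorem 2 therefore applies to energy-decreasing versions of Newton's method, BFGS, L-BFGS and P-L-BFGS, with any memory and any preconditioner, under any one of the following safeguards:

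—a trust region or step cap keeps the displacement of each seed below $\ell$, which is a fixed fraction of the cell size;

—the line search stops at or before the first local minimum along a descent direction;

—the step is $-\alpha_mH_m\nabla F(\mathbf X_m)$, and $\|\alpha_mH_m\|$ is bounded by a polynomial in $n$ fixed in advance.

For the last case, a bound $n^P$ is covered by taking $\gamma=n^{-\max(20,\,2P+2)}$.

### 5.3 Scope of the bound

The theorem does not cover a line search that is free to jump over an energy barrier by a step violating both (a) and (c).

It also measures progress by energy and by distance, rather than by the gradient norm. By (3), one of the first $M$ Lloyd iterates in our example has $|\nabla F|^2=O(\gamma/M)$. Any inverse polynomial gradient tolerance is therefore met after polynomially many iterations, when more than half of the energy gap remains. Cartis et al. [2011] discuss the same distinction for Nesterov's function.

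## 6. CONCLUSION AND DISCUSSION

Convexity of the domain, constant density and $C^2$ smoothness of the energy do not give a polynomial bound for local descent to a CVT in 3D. This remains so when the limiting CVT is nondegenerate and the seeds start anywhere in a ball of inverse polynomial radius. A general guarantee has to use further assumptions, a suitable initialization, or nonlocal steps.

Our domains are long and precisely tuned, and the initial seeds are specially placed. We do not know whether a similar bound holds for convex bodies of bounded aspect ratio or for uniformly random initial seeds. The planar convex case with constant density also remains open, since our freely rotating pairs need a third dimension.

## A. PROOF OF THEOREM 1

In both appendices, $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are absolute and fixed. None depends on $k$ or $\gamma$.

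**Symmetry** – Apply the half-turn $(y,z)\mapsto(-y,z)$ to all seeds, and exchange the two seeds of each pair. This is a linear involution of $\mathbb R^{3n}$ that preserves both norms. It splits each configuration into an even and an odd part, $\mathbf X=\mathbf X^e+\mathbf X^o$. If the domain is invariant under the half-turn, then

$$F(\mathbf X^e+\mathbf X^o)=F(\mathbf X^e-\mathbf X^o). \tag{4}$$

An even configuration has axial seeds $(0,t_j)$, $(0,p_j)$ and pairs $(\pm r_je(\theta_j),q_j)$. Its coordinates are $\boldsymbol\theta$ and

$$Y=(t_0,p_1,q_1,r_1,t_1,\dots,p_k,q_k,r_k,t_k).$$

Let $\bar Y$ be the value of $Y$ at $\bar{\mathbf X}(\boldsymbol\theta)$. An odd displacement moves the axial seeds horizontally, and moves the two seeds of a pair by $(v,\zeta)$ and $(v,-\zeta)$ for some $v\in\mathbb R^2$, $\zeta\in\mathbb R$.

**The cells** – Consider an even configuration and the vertical line over $y$. After subtracting $|y|^2$, the squared distance to an axial seed at height $t$ is $(z-t)^2$. The squared distance to the nearer seed of a pair becomes

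$$(z-q)^2+\Delta,\qquad \Delta=r^2-2r|y\cdot e(\theta)|.$$

At $\bar{\mathbf X}(\boldsymbol\theta)$, consecutive parabolas cross strictly between their vertices. Two axial parabolas cross at the midpoint. The parabola of a pair crosses its neighbors at heights $\bar q_j\pm Z$, where $0.58<Z<0.94$. The lower envelope therefore runs through the parabolas in order.

It follows that the only Voronoi faces are a disk between consecutive axial seeds, four slanted faces for each pair, and a rectangle of size $2\times2b$ between the two seeds of each pair. The same adjacencies persist under small changes of the seeds and the wall, uniformly in $k$ and $\boldsymbol\theta$.

**Even configurations** – Cut the domain at the heights $t_0,\dots,t_k$. We call the slab $t_{j-1}\le z\le t_j$ *block* $j$, and put $w_j=(t_{j-1},p_j,q_j,r_j,t_j)$. For $Y$ near $\bar Y$,

$$F=E_-(t_0)+\sum_{j=1}^kE_j(w_j,\theta_j)+E_+(t_k), \tag{5}$$

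where $E_j$ is the energy in block $j$ and $E_\pm$ are the energies of the two end pieces.

For $|\Delta|<\alpha^2$ we have

$$\int_0^\alpha\min\{z^2,(z-\alpha)^2+\Delta\}\,dz=\frac{\alpha^3}{12}+\frac{\alpha\Delta}2-\frac{\Delta^2}{4\alpha}.$$

The average of this expression over the disk is

$$W(\alpha,r)=\frac{\alpha^3}{12}+\frac{\alpha(r^2-2\mu r)}2-\frac{r^4-4\mu r^3+r^2}{4\alpha}.$$

In the cylinder, a block with $w=(t,p,q,r,t')$ thus has energy

$$E^{\rm cyl}(w)=\pi\Big[\frac{(p-t)^3}{12}+W(q-p,r)+W(t'-q,r)+\frac{t'-t}2\Big], \tag{6}$$

which does not depend on the angle. An end piece of length $\alpha$ has energy $\pi(\alpha^3/3+\alpha/2)$.

The definitions of $a$ and $s$ say exactly that $W_r(a,u)=0$ and $W_\alpha(a,u)=s^2/4$. Hence all partial derivatives of (5) vanish at $\bar Y$. The derivatives in odd directions vanish by (4), so $\bar{\mathbf X}(\boldsymbol\theta)$ is a CVT.

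At $(a,u)$ we have, to three decimals,

$$W_{\alpha\alpha}=0.648,\qquad W_{\alpha r}=2(u-\mu)=0.065,\qquad W_{rr}=1.362. \tag{7}$$

So $D^2W$ is positive definite near $(a,u)$. For all $w$ in a fixed neighborhood of its reference value,

$$D^2E^{\rm cyl}(w)[v,v]\ge c_2\big((v_p-v_t)^2+(v_q-v_t)^2+(v_{t'}-v_t)^2+v_r^2\big). \tag{8}$$

Since also $E_\pm''\ge c$, the Hessian of (5) with respect to $Y$ is positive definite.

**Odd displacements** – The following estimate will also be needed for deformed cylinders.

LEMMA 1. *There is $c_0>0$ with the following property. Let $\Omega$ be convex, with*

$$\{|y|\le1-c_0\}\times[0,L]\subset\Omega\subset\{|y|\le1+c_0\}\times[0,L],$$

*and let $\|\mathbf X-\bar{\mathbf X}(\boldsymbol\theta)\|_\infty\le c_0$ for some $\boldsymbol\theta$. Then $m_i\le C$, $\|D^2F(\mathbf X)\|\le C$, and $D^2F(\mathbf X)[\mathbf v,\mathbf v]\ge c|\mathbf v|^2$ for every odd $\mathbf v$.*

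PROOF: First take the cylinder and $\mathbf X=\bar{\mathbf X}(\boldsymbol\theta)$. We evaluate (1) divided by $\pi$. In these units, a seed of a pair has mass $\langle Z\rangle$, an axial seed next to a pair has mass $a-\langle Z\rangle+s/2$, and the lowest seed has mass $s$.

The disk between two axial seeds with horizontal displacements $v',v''$ contributes

$$-\frac{|v'-v''|^2}{4s}\ge-\frac{|v'|^2+|v''|^2}{2s}.$$

After this estimate, the lowest seed has the positive coefficient $s-1/(2s)$. Every other axial seed has a coefficient of at least

$$M=a-\langle Z\rangle+\frac s2-\frac1{2s}.$$

The remaining form splits into $k$ independent groups, each made of a pair and its two axial neighbors.

Fix one group and rotate it so that its angle is 0. Let the pair move by $(v,\pm\zeta)$, and let the upper and lower neighbors move by $v^+$ and $v^-$. On a slanted face, $d\sigma/|\mathbf x_i-\mathbf x_j|=dy/a$. The four slanted faces together subtract

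$$\sum_\pm\Big[\frac1a\Big\langle\big((U-u)v_1\pm Z\zeta-Uv_1^\pm\big)^2\Big\rangle+\frac{(v_2-v_2^\pm)^2}{4a}\Big].$$

The rectangle subtracts

$$\frac1{2\pi u}\int_{-1}^1\!\int_{-b}^b4(z\zeta-uv_1)^2\,dz\,dy_2=\frac{2\mu b^3}u\zeta^2+6\mu ub\,v_1^2.$$

Write $v_1^\pm=\sigma\pm\tau$. The form of the group is then at least

$$2Q_1(v_1,\sigma)+2Q_2(\zeta,\tau)+Q_3(v_2,v_2^+)+Q_3(v_2,v_2^-),$$

where each $Q_i$ is given by a symmetric $2\times2$ matrix. All three matrices have second diagonal entry $M-1/(4a)\approx0.608$. Their other entries are as follows.

| | First diagonal entry | Off-diagonal entry |
|---|---|---|
| $Q_1$ | $\langle Z\rangle-\langle(U-u)^2\rangle/a-3\mu ub\approx0.338$ | $\langle U(U-u)\rangle/a\approx0.042$ |
| $Q_2$ | $\langle Z\rangle-\langle Z^2\rangle/a-\mu b^3/u\approx0.134$ | $\langle UZ\rangle/a\approx0.251$ |
| $Q_3$ | $\langle Z\rangle-1/(4a)\approx0.547$ | $1/(4a)\approx0.187$ |

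Here $\langle Z\rangle\approx0.73432$, $\langle Z^2\rangle\approx0.54742$ and $\langle UZ\rangle\approx0.33558$, and each matrix entry is accurate to within $0.001$. All three matrices are positive definite. The closest case is $Q_2$, where $0.133\cdot0.607>0.080>0.252^2$. This proves the lower bound for the cylinder, uniformly in $k$ and $\boldsymbol\theta$.

In the general case, each cell has a bounded number of faces. Each mass and each coefficient of a face term in (1) differs from its value above by an amount that tends to zero with $c_0$. This convergence is uniform, since each coefficient involves only a bounded piece of the domain and boundedly many seeds. The Hessian therefore changes by an arbitrarily small amount in operator norm when $c_0$ is small. The upper bounds follow in the same way. □

For a domain as in Lemma 1 that is invariant under the half-turn, the function $\tau\mapsto F(\mathbf X^e+\tau\mathbf X^o)$ is even. When $\mathbf X$ satisfies the hypothesis of the lemma, its second derivative on $[-1,1]$ is at least $c|\mathbf X^o|^2$. Hence

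$$F(\mathbf X)\ge F(\mathbf X^e)+c|\mathbf X^o|^2,\qquad \nabla F(\mathbf X)\cdot\mathbf X^o\ge c|\mathbf X^o|^2. \tag{9}$$

Together with the convexity of (5) in $Y$, this shows that $\bar{\mathbf X}(\boldsymbol\theta)$ is a local minimizer. By (4), the Hessian has no mixed even–odd terms. Its kernel thus consists exactly of the $k$ angular directions. ■

## B. PROOF OF THEOREM 2

We first show that the wall of one block can be shaped to prescribe the energy and its gradient along a curve. We then join $k$ such blocks and study the resulting valley.

Let $I=[-1,1]$. The *box* is the set $\|Y-\bar Y\|_\infty\le c_1$. Here $c_1\le\min(c_0/3,\,0.01)$ is small enough that (5), (8) and the smoothness statements below hold on it.

**The wall of one block** – Translate a block so that its reference value is $\bar w=(-a-s,-a,0,u,a)$. Fix smooth functions $\chi=(\chi_1,\chi_2,\chi_3)$ of $z$ such that:

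—$\chi_1$ is supported in $(-0.3,0.3)$ and has integral 1;

—$\chi_2$ is supported in $(0.4,1.1)$ and equals 1 on $[0.5,1]$;

—$\chi_3(z)=\chi_2(-z)$.

In polar coordinates $y=\varrho\,e(\phi)$, consider the wall

$$\varrho^2=R(z,\phi)^2:=1+\lambda(z)+\eta(\phi)\cdot\chi(z). \tag{10}$$

Here $\lambda$ is a small polynomial of degree at most 2, identified with its coefficient vector, and $\eta:\mathbb R\to\mathbb R^3$ is a small $\pi$-periodic $C^2$ function. Define

$$f(w,\beta;\varrho,z)=\varrho^2+\min\{(z-t)^2,\ (z-p)^2,\ (z-q)^2+r^2-2r\varrho\beta,\ (z-t')^2\}.$$

For a fixed value $\eta\in\mathbb R^3$, put

$$K(\lambda,w,\eta,\beta)=\int_t^{t'}\!\!\int_0^{R}f\,\varrho\,d\varrho\,dz .$$

The energy of the block is then

$$E(w,\theta)=2\int_{\theta-\pi/2}^{\theta+\pi/2}K\big(\lambda,w,\eta(\phi),\cos(\phi-\theta)\big)\,d\phi. \tag{11}$$

The function $K$ is $C^\infty$ near $\{(0,\bar w,0)\}\times[0,1]$. To see this, substitute $\varrho=R\varrho'$ with $0\le\varrho'\le1$. Since $\partial_zR$ is small, the implicit function theorem shows that the three heights at which the minimum changes branch depend smoothly on all the parameters. These heights remain distinct, so $K$ is a sum of four integrals with smooth integrands and smooth limits.

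When (11) is differentiated once in $\theta$, the two boundary terms cancel because $\eta$ has period $\pi$. On the box we therefore have

$$|D_w^i(E-E^{\rm cyl})|\le C(|\lambda|+\|\eta\|_{C^0}),\qquad|\partial_\theta D_w^iE|\le C\qquad(0\le i\le3). \tag{12}$$

Write $E^\circ(w)$ for the energy with the same $\lambda$ and with $\eta=0$. It does not depend on $\theta$.

LEMMA 2. *Let $|\lambda|$, $|w^\circ-\bar w|$ and $\varepsilon$ be smaller than a suitable absolute constant. Let $\tau,\tau',g_0\in C^4(I)$ and $g\in C^4(I)^5$ be within $C^4$ distance $\varepsilon$ of the constants $t^\circ$, $t'^\circ$, $E^\circ(w^\circ)$ and $\nabla E^\circ(w^\circ)$, respectively. Then there are a $\pi$-periodic $\eta$ and a curve $\omega:I\to\mathbb R^5$, with first and last components $\tau$ and $\tau'$, such that*

$$E(\omega(\theta),\theta)=g_0(\theta),\qquad\nabla_wE(\omega(\theta),\theta)=g(\theta)\qquad(\theta\in I),$$

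*and $\|\eta\|_{C^2}+\|\omega-w^\circ\|_{C^4}\le C\varepsilon$.*

PROOF: We apply the inverse function theorem in Banach spaces.

Step 1 – *Parametrizing the wall*: There is a bounded linear operator extending $h\in C^4(I)^3$ to a $\pi$-periodic $C^4$ function $\tilde h$ orthogonal to $1$, $\cos2\theta$ and $\sin2\theta$. Indeed, $I$ is shorter than $\pi$, so any bounded linear extension can be corrected by three fixed bump functions supported off $I+\pi\mathbb Z$. Put

$$\eta_h(\phi)=\tfrac14(\tilde h''+\tilde h)(\phi+\pi/2).$$

Then $\|\eta_h\|_{C^2}\le C\|h\|_{C^4}$, and for $\theta\in I$,

$$2\int_{\theta-\pi/2}^{\theta+\pi/2}\eta_h(\phi)\cos^i(\phi-\theta)\,d\phi=\begin{cases}h(\theta),&i=1,\\0,&i=0,2.\end{cases} \tag{13}$$

The cases $i=0,2$ follow from orthogonality. For $i=1$, the left side $G$ satisfies $G''+G=4\eta_h(\theta+\pi/2)=\tilde h''+\tilde h$, and the homogeneous equation has no nonzero $\pi$-periodic solution. This is the classical inversion of the cosine transform [Groemer 1996].

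Step 2 – *Differentiability*: Take $\eta=\eta_h$ in (11), and define

$$\Psi(\lambda,\omega,h)=\big(\lambda,\ \omega_t,\ \omega_{t'},\ E(\omega(\cdot),\cdot),\ \nabla_wE(\omega(\cdot),\cdot)\big).$$

We claim that $\Psi$ is a $C^1$ map from a neighborhood of $(0,\bar w,0)$ in $\mathbb R^3\times C^4(I)^8$ into the same space. Each nonlinear component has the form

$$G(\theta)=\int_{\theta-\pi/2}^{\theta+\pi/2}N\big(\lambda,\omega(\theta),\eta(\phi),\cos(\phi-\theta)\big)\,d\phi$$

with $N$ smooth. The boundary terms in $G'$ cancel, and

$$G''(\theta)=\int_{\theta-\pi/2}^{\theta+\pi/2}\frac{d^2}{d\theta^2}\big[N(\cdots)\big]\,d\phi+2N_\beta\big(\lambda,\omega(\theta),\eta(\theta+\pi/2),0\big).$$

Two further differentiations involve at most four derivatives of $\omega$ and two derivatives of $\eta$. Every term is a smooth function of these quantities, or the integral of such a function. Superposition with a smooth function is continuously differentiable on spaces of continuous functions, and the claim follows.

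Step 3 – *The linearization*: At $\lambda=0$, $\eta=0$ we have

$$\nabla_\eta K=\tfrac12\int\chi(z)f(w,\beta;1,z)\,dz.$$

Put $J(\alpha,r)=(\alpha^2-r^2)/(2\alpha)$. On the wall $\varrho=1$, the pair is nearest for $Z_-<z<Z_+$, where

$$Z_+=q+J(t'-q,r)+\frac{r\beta}{t'-q},\qquad Z_-=q-J(q-p,r)-\frac{r\beta}{q-p}.$$

Both $Z_+$ and $-Z_-$ lie in $(0.5,1)$. So, for a constant $z_0$ depending only on $\chi_2$,

$$\partial_\beta\nabla_\eta K=-r\int_{Z_-}^{Z_+}\chi\,dz=-r\,(1,\ Z_+-z_0,\ -Z_--z_0).$$

Thus $\nabla_\eta K$ is a quadratic polynomial in $\beta$ whose linear coefficient is

$$\Lambda(w)=-r\,\big(1,\ \ q+J(t'-q,r)-z_0,\ \ -q+J(q-p,r)-z_0\big).$$

By (13), the derivative of $E(w,\theta)$ in the direction $h$ is $h(\theta)\cdot\Lambda(w)$.

The derivative of $\Psi$ at $(0,\bar w,0)$ is block triangular, with the identity in the $\lambda$ block. Its other diagonal block acts pointwise in $\theta$ by one constant $8\times8$ matrix:

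$$(v,h)\mapsto\big(v_t,\ v_{t'},\ \nabla E^{\rm cyl}\cdot v+h\cdot\Lambda,\ \ D^2E^{\rm cyl}v+\nabla(h\cdot\Lambda)\big), \tag{14}$$

with all coefficients evaluated at $\bar w$.

Step 4 – *Invertibility*: Suppose that (14) vanishes, so that $v_t=v_{t'}=0$. We label the last five equations by $t,p,q,r,t'$.

The $p$, $q$ and $r$ derivatives of $E^{\rm cyl}$ vanish at $\bar w$, so $h\cdot\Lambda(\bar w)=0$. Since $\Lambda$ does not depend on $t$, equation $t$ and (6) give $v_p=0$.

The function $E^{\rm cyl}$ is invariant under a common shift of the four heights. Adding equations $t,p,q,t'$ therefore gives $h_2=h_3$. As $h\cdot\Lambda(\bar w)=0$, it follows that at $\bar w$

$$\nabla(h\cdot\Lambda)=-uh_2\,\nabla\big[J(q-p,r)+J(t'-q,r)\big].$$

Equation $q$ now reads $2\pi W_{\alpha\alpha}v_q=0$, so $v_q=0$. Equations $t'$ and $r$ become

$$\pi W_{\alpha r}v_r=uh_2J_\alpha,\qquad\pi W_{rr}v_r=uh_2J_r.$$

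By (7), $W_{\alpha r}$ and $W_{rr}$ are positive, while $J_\alpha>0>J_r$. Hence $v_r=h_2=0$. Finally $h\cdot\Lambda(\bar w)=0$ gives $h_1=0$.

So $\Psi$ has a Lipschitz inverse on a fixed neighborhood of $\Psi(0,\bar w,0)$. The point $(\lambda,\tau,\tau',g_0,g)$ is within $C\varepsilon$ of $\Psi(\lambda,w^\circ,0)$. Its preimage gives the required $\omega$ and $\eta=\eta_h$. □

**A curved background** – From now on $k$ is large. Put

$$\delta=k^{-5},\qquad\varepsilon=k^{-6},$$

and recall that $\gamma\le k^{-20}$. To leave room for a convex deformation, we start from the truncated spheroid

$$\Omega^\circ=\{|y|^2+\delta z^2\le1,\ 0\le z\le L\}.$$

In the coordinates of block $j$, its wall has the form (10) with $\eta=0$ and $\lambda_j(z)=-\delta(z+\bar q_j)^2$. Thus $|\lambda_j|\le Ck^{-3}$. The end energies differ from those of the cylinder by $O(k^{-3})$ in $C^3$, so still $E_\pm''\ge c$.

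Put $\kappa=c_2/4$ and $\kappa_j=\kappa j/k^2$. For $1\le j\le k$ and $D=v_{t'}-v_t$,

$$\kappa_jv_{t'}^2-\kappa_{j-1}v_t^2\ge\frac\kappa{k^2}v_t^2-\frac{2\kappa}k|v_t||D|\ge\frac\kappa{2k^2}v_t^2-2\kappa D^2 .$$

Combine this with (8) and (12). Whenever the wall of block $j$ has $\|\eta\|_{C^0}\le k^{-3}$, we get on the box

$$D_w^2E_j[v,v]+\kappa_jv_{t'}^2-\kappa_{j-1}v_t^2\ge ck^{-2}|v|^2. \tag{15}$$

Let $F^\circ(Y)$ be the energy (5) for $\Omega^\circ$. When (15) is summed over $j$, the added terms telescope to $\kappa_kv_{t_k}^2$, and $\kappa_k<E_+''$. Hence $D^2F^\circ\ge ck^{-2}$ on the box.

Each component of $\nabla F^\circ(\bar Y)$ is $O(k^{-3})$, so this gradient has norm $O(k^{-5/2})$. The minimizer $Y^\circ$ of $F^\circ$ on the box therefore satisfies

$$|Y^\circ-\bar Y|\le Ck^{-1/2}. \tag{16}$$

It is an interior point, and so a critical point. Put $F_*=F^\circ(Y^\circ)$. Criticality means that there are numbers $P_0,\dots,P_k$, bounded by $C$, with

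$$\nabla E_j^\circ(w_j^\circ)=(P_{j-1},0,0,0,-P_j),\qquad E_-'(t_0^\circ)=-P_0,\qquad E_+'(t_k^\circ)=P_k .$$

**Joining the blocks** – We add telescoping terms that make each block energy strictly convex in $w$. This is a discrete form of the standard calibration argument in the calculus of variations. Define

$$A_j(t)=P_j(t-t_j^\circ)+\tfrac12\kappa_j(t-t_j^\circ)^2,$$

$$B_j(w,\theta)=E_j(w,\theta)-E_j^\circ(w_j^\circ)-A_{j-1}(t)+A_j(t').$$

The coupling between the angles and the slope of the valley will be given by

$$\psi(\theta)=\frac{\cos(30\pi\theta)}{15},\qquad V(\theta)=\frac{(30\theta-10)^2}{144}.$$

Prescribe the end heights of the blocks as follows:

$$\tau_1\equiv t_0^\circ,\qquad\tau_j(\theta)=t_{j-1}^\circ+\varepsilon\theta\quad(j\ge2),$$

$$\tau_j'(\theta)=t_j^\circ+\varepsilon\psi(\theta)\quad(j<k),\qquad\tau_k'\equiv t_k^\circ .$$

Here, as in Lemma 2, the prime on $\tau$ marks the upper end of a block. Put $V_1=\gamma V$ and $V_j=0$ for $j\ge2$. Apply Lemma 2 to block $j$ with the data $\tau_j$, $\tau_j'$ and

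$$g_0=E_j^\circ(w_j^\circ)+A_{j-1}(\tau_j)-A_j(\tau_j')+V_j,\qquad g=\big(A_{j-1}'(\tau_j),0,0,0,-A_j'(\tau_j')\big).$$

These data are within $C\varepsilon$ of the required constants. We obtain a wall function $\eta_j$ and a curve $\omega_j$, with $\|\eta_j\|_{C^2}+\|\omega_j-w_j^\circ\|_{C^4}\le C\varepsilon$, such that

$$B_j(\omega_j(\theta),\theta)=V_j(\theta),\qquad\nabla_wB_j(\omega_j(\theta),\theta)=0\qquad(\theta\in I). \tag{17}$$

Let $\vartheta$ be a smooth cutoff that equals 0 on $[0,1/4]$ and 1 on $[1/2,\infty)$. Our domain is

$$\Omega=\Big\{|y|^2+\delta z^2-\vartheta(|y|)\sum_{j=1}^k\eta_j(\phi)\cdot\chi(z-\bar q_j)\le1,\quad0\le z\le L\Big\}.$$

The terms of the sum have disjoint supports, each inside its own block. The Hessian of the subtracted function thus has norm at most $C\varepsilon<\delta$. The defining function is therefore convex, and so is $\Omega$. The body is invariant under the half-turn, lies within $O(k^{-3})$ of the cylinder, and has the designed wall in every block.

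Finally, we absorb the end pieces. Add $E_-(t_0)-E_-(t_0^\circ)+A_0(t_0)$ to $B_1$, and add $E_+(t_k)-E_+(t_k^\circ)-A_k(t_k)$ to $B_k$. These two functions are convex, and they vanish with their first derivatives at $t_0^\circ$ and $t_k^\circ$, respectively. So (17) remains true. For even configurations, (5) and (15) now give

$$F-F_*=\sum_{j=1}^kB_j(w_j,\theta_j),\qquad D_w^2B_j\ge ck^{-2}. \tag{18}$$

**The valley** – Let $\mathcal N$ be the compact set of configurations whose even part has $Y$ in the box and $\boldsymbol\theta\in I^k$, and whose odd part has $\|\mathbf X^o\|_\infty\le c_1$. Lemma 1 applies on $\mathcal N$. Put $d_j=w_j-\omega_j(\theta_j)$. By (9), (17) and (18),

$$F(\mathbf X)-F_*\ge\gamma V(\theta_1)+ck^{-2}\sum_j|d_j|^2+c|\mathbf X^o|^2\qquad(\mathbf X\in\mathcal N). \tag{19}$$

The height $t_j$ belongs to both $w_j$ and $w_{j+1}$. Comparing its two prescribed values gives

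$$\varepsilon\,|\theta_{j+1}-\psi(\theta_j)|\le|d_j|+|d_{j+1}|. \tag{20}$$

Define the *valley*

$$\mathcal V=\{\mathbf X\in\mathcal N:F(\mathbf X)\le F_*+2\gamma\}.$$

On $\mathcal V$, inequalities (19) and (20) yield

$$|d_j|\le Ck^{-9},\quad|\mathbf X^o|\le Ck^{-10},\quad-7\le30\theta_1\le27,\quad|\theta_{j+1}-\psi(\theta_j)|\le Ck^{-3}. \tag{21}$$

In particular $|\theta_j|\le0.9$ for all $j$, and $\|Y-\bar Y\|_\infty\le Ck^{-1/2}$ by (16). Thus $\mathcal V$ stays a fixed distance away from the boundary of $\mathcal N$. There is $c_3>0$ with the following *trapping property*:

> If $\mathbf X\in\mathcal V$ and $\|\mathbf X'-\mathbf X\|_\infty\le c_3$, then $\mathbf X'\in\mathcal N$, and corresponding angles of $\mathbf X$ and $\mathbf X'$ differ by at most $1/300$. If also $F(\mathbf X')\le F_*+2\gamma$, then $\mathbf X'\in\mathcal V$.

By subdivision, a segment that starts in $\mathcal V$ and on which $F\le F_*+2\gamma$ lies entirely in $\mathcal V$.

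For $\theta\in I$, let $\mathbf Z(\theta)$ be the even configuration with

$$\theta_1=\theta,\qquad\theta_{j+1}=\psi(\theta_j),\qquad w_j=\omega_j(\theta_j).$$

Adjacent blocks assign the same value to their common height, so $\mathbf Z(\theta)$ is well defined. By (17), its energy is $F_*+\gamma V(\theta)$. Set

$$\mathbf X_*=\mathbf Z(1/3),\qquad\hat{\mathbf X}=\mathbf Z(-1/15).$$

Then $F(\mathbf X_*)=F_*$ and $F(\hat{\mathbf X})=F_*+\gamma$.

Since $\psi$ and the $\omega_j$ are Lipschitz, (20) and induction on $j$ bound $|\mathbf X-\mathbf X_*|$ by a $k$-dependent multiple of $|\theta_1-1/3|+\sum_j|d_j|+|\mathbf X^o|$. By (19), $F$ grows at least quadratically around $\mathbf X_*$. Hence $\mathbf X_*$ is a stable CVT with positive definite Hessian.

LEMMA 3. *The only CVT in $\mathcal V$ is $\mathbf X_*$.*

PROOF: A critical point in $\mathcal V$ is even by (9). It is therefore a critical point of the sum in (18).

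For $j\ge2$, the function $(d,\theta)\mapsto B_j(\omega_j(\theta)+d,\theta)$ and its $d$-gradient vanish at $d=0$ for every $\theta$. The same is then true of its $\theta$-derivative. Taylor's formula and (12) give

$$\Big|\partial_\theta B_j(w_j,\theta_j)+\nabla_wB_j(w_j,\theta_j)\cdot\frac{d\omega_j}{d\theta}(\theta_j)\Big|\le C|d_j|^2. \tag{22}$$

For every $j$, strong convexity and (17) give

$$|\nabla_wB_j(w_j,\theta_j)|\ge ck^{-2}|d_j|. \tag{23}$$

We show that $d_j=0$ for $j=k,k-1,\dots,2$. Assume that $d_i=0$ for all $i>j$, so that $\nabla_wB_i=0$ for these $i$. Criticality with respect to $p_j,q_j,r_j,t_j$ and $\theta_j$ then gives

$$\nabla_wB_j=(\sigma,0,0,0,0),\qquad\partial_\theta B_j=0$$

for some number $\sigma$. The first component of $d\omega_j/d\theta$ equals $\varepsilon$. By (22) and (23),

$$c\,\varepsilon k^{-2}|d_j|\le\varepsilon|\sigma|\le C|d_j|^2 .$$

Either $d_j=0$ or $|d_j|\ge ck^{-8}$. The second alternative contradicts (21) for large $k$.

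For $j=1$, criticality with respect to $t_0$ is also available. It gives $\nabla_wB_1=0$, and so $d_1=0$ by (23). Differentiating (17), we find $0=\partial_\theta B_1=\gamma V'(\theta_1)$. Thus $\theta_1=1/3$, and (20) identifies the configuration as $\mathbf X_*$. □

LEMMA 4. *Consider a finite sequence in $\mathcal V$ whose steps have size at most $c_3$ in $\|\cdot\|_\infty$. If it starts with $30\theta_1\le-1$ and ends with $30\theta_1\ge1$, then it has at least $2^k$ steps.*

PROOF: Put $\xi_j=30\theta_j$. Each $\xi_j$ changes by at most $0.1$ per step. By (21),

$$|\xi_{j+1}-2\cos(\pi\xi_j)|\le0.1 .$$

Call an interval of indices a *crossing* of $\xi_j$ if $\xi_j\le-1$ at one end and $\xi_j\ge1$ at the other.

A crossing of $\xi_j$ contains three indices, in increasing or decreasing order, at which $\xi_j$ is within $0.1$ of $-1$, $0$ and $1$. Since $\cos(0.1\pi)>0.95$, the values of $\xi_{j+1}$ at these indices are at most $-1.8$, at least $1.8$, and at most $-1.8$, respectively. Every crossing of $\xi_j$ thus contains two crossings of $\xi_{j+1}$ that share no step.

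The whole sequence is a crossing of $\xi_1$. It therefore contains $2^{k-1}$ crossings of $\xi_k$ that share no step, and each of them has at least 20 steps. □

**Completion of the proof** – By (3) and the trapping property, a Lloyd step from a point of $\mathcal V$ ends in $\mathcal V$ and lowers the energy by at least $c|\nabla F|^2$. Since $F_*\le F\le F_*+2\gamma$ on $\mathcal V$, we obtain

$$|\nabla F|\le C\sqrt\gamma\qquad\text{on }\mathcal V. \tag{24}$$

Moreover, the gradient tends to zero along every Lloyd sequence in $\mathcal V$. By compactness and Lemma 3, every such sequence converges to $\mathbf X_*$.

Let $\|\mathbf X_0-\hat{\mathbf X}\|_\infty\le\sqrt\gamma/n$. Then $|\mathbf X_0-\hat{\mathbf X}|\le\sqrt{\gamma/n}$. From (24) and the Hessian bound in Lemma 1,

$$|F(\mathbf X_0)-F_*-\gamma|\le C\gamma/\sqrt n .$$

Hence $\mathbf X_0\in\mathcal V$, and (i) follows. Also $30\theta_1\le-1.9$ at $\mathbf X_0$.

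By (24), we can fix $\ell$ so small that every step of type (a) or (c) from a point of $\mathcal V$ has size at most $c_3/2$. We have $F(\mathbf X_0)+\gamma/2\le F_*+1.6\gamma$. The trapping property therefore keeps every $(\ell,\gamma)$-local descent sequence in $\mathcal V$. Since $\mathcal V$ is closed, Lemma 3 gives (ii).

The set $\mathcal N$ has diameter at most 2 in $\|\cdot\|_\infty$. Each step of type (b) can thus be divided into at most $\lceil2/c_3\rceil$ steps in $\mathcal V$ of size at most $c_3$. By Lemma 4, $30\theta_1<1$ at $\mathbf X_m$ for all $m<2^k/\lceil2/c_3\rceil$. For these $m$, (19) gives

$$F(\mathbf X_m)-F_*\ge\tfrac{81}{144}\gamma>0.55\gamma\ge\tfrac12\big(F(\mathbf X_0)-F_*\big).$$

The first angle of $\mathbf X_m$ differs from that of $\mathbf X_*$ by an amount between $0.3$ and $0.6$, and the first pair of $\mathbf X_*$ has radius greater than $0.45$. Hence

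$$\|\mathbf X_m-\mathbf X_*\|_\infty\ge\|\mathbf X_m^e-\mathbf X_*\|_\infty\ge0.45\sin0.3>0.13 .$$

Since $k=(n-1)/4$, this proves (iii). ■

**Nearby convex bodies** – It remains to justify Remark 1. Fix $k$ and $\gamma$, and let convex bodies $\Omega'$ tend to $\Omega$ in the Hausdorff metric. The masses, centroids and face integrals in (1) converge uniformly on $\mathcal N$. So the energies $F'$ of these bodies converge to $F$ in $C^2(\mathcal N)$.

The only critical point of $F$ in the compact set $\mathcal V$ is an interior nondegenerate minimizer. The same therefore holds for $F'$ when $\Omega'$ is close enough to $\Omega$. On $\mathcal N$, the inequality $F'\le F'(\mathbf X_0)+\gamma/2$ still implies $F\le F_*+2\gamma$, and steps of type (c) from $\mathcal V$ still have size at most $c_3$. Lloyd sequences and local descent sequences for $F'$ thus stay in $\mathcal V$, where Lemma 4 applies. The numerical inequalities in (i) and (iii) were proved with a positive margin, so they persist as well.
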